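\documentclass[12pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EIG}{\mathrm{EIG}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\Ssig}{\Sigma_\mathrm{signal}}
\newcommand{\Snoi}{\Sigma_\mathrm{noise}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Dkl}{D_\mathrm{KL}}
\renewcommand{\d}{\mathrm{d}}

\begin{document}

\title{Signal-to-noise bounds on the Expected Information Gain:\\
a one-dimensional proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

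\begin{abstract}
Doumbouya, Vidard and Zahm have shown that the Expected Information Gain (EIG)
brought by new linear measurements lies between two log-determinant
signal-to-noise ratios, built from covariance and Fisher information matrices.
Their proof quotes the dimensional logarithmic Sobolev inequalities and combines
them with matrix estimates for the Fisher information of marginals. We give a
shorter, self-contained proof of the full theorem. Measurements are added one at
a time, and each one is conditioned on a well-chosen line through the data. The
only analytic estimate left is Stam's inequality on the real line, which we prove
with one integration by parts. No functional inequality is quoted, and the Fisher
information of the projected data never has to be estimated.
\end{abstract}

\section{Introduction}

In Bayesian experimental design, one chooses which part of the observable data
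$Y$ to measure in order to learn a parameter $\theta$. A design is a matrix $W$,
the measurement is $W^\top Y$, and its value is commonly taken to be the Expected
Information Gain \cite{lindley,huan}
\begin{equation}\label{eq:EIG}
 \EIG(W)=\E\big[\Dkl(\pi_{\theta|W^\top Y}\,\|\,\pi_\theta)\big].
\end{equation}
When $(\theta,Y)$ is Gaussian, \eqref{eq:EIG} is half the logarithm of a ratio of
two determinants, which can be read as a signal-to-noise ratio (SNR). Doumbouya,
Vidard and Zahm \cite[Theorem 2.1]{dvz} proved that, without Gaussianity, two
ratios of this kind still enclose every increment of the EIG. They attribute a
special case of the upper bound to \cite{cui}.

The only proof of the full statement that we know of is the original one
\cite[Appendices A--C]{dvz}. It starts from the dimensional logarithmic Sobolev
inequality and its reverse, which are in turn derived from the Gaussian
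logarithmic Sobolev inequalities, see \cite{gross,li}. These are made conditional
using the concavity of the log-determinant. The resulting bounds involve Fisher
information matrices of the \emph{projected} data. To return to those of $Y$, the
authors prove a Schur complement inequality for the Fisher information of a
marginal, and apply it after a three-block change of basis and two block
inversions.

In this work, we replace these steps by a scalar argument. Both sides of the
theorem telescope, so it suffices to append one column $w$ to a design $W$, that
is, to estimate the entropy of $V=w^\top Y$ given $U=W^\top Y$, with or without
$\theta$. The difficult direction is the lower bound on this entropy. We obtain
it by revealing more than $U$: we condition on the whole line $Y+\R a$, where
\begin{equation}\label{eq:idea}
 W^\top a=0 \qquad\text{and}\qquad w^\top a=1 .
\end{equation}
This can only decrease the entropy. The conditional density of $V$ is now a
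\emph{restriction} of the density of $Y$ rather than a marginal of it, so its
score is a directional derivative. Its expected Fisher information is therefore
exactly $a^\top\mathcal{I}a$, where $\mathcal{I}$ is the Fisher information
matrix of the full data. The best $a$ in \eqref{eq:idea} produces the Schur
complement that appears in the theorem.

The individual tools are classical, and our contribution is the reduction that
makes them sufficient. The scalar inequality is due to Stam \cite{stam}, and its
conditional form to Efroimovich \cite{efroimovich}, who also deduced a
determinant version from the scalar one, see \cite[Remark 1]{aras}. We prove it
by the transport method of Cordero-Erausquin \cite{cordero}, with Jensen's
inequality applied to the log-Jacobian as in \cite{bolley} and with the entropy
written as in \cite{rioul}. Proving determinant inequalities by conditioning
entropies is a theme of \cite{dembo}, and the identity between directional and
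conditional Fisher information is recorded in \cite[Section 3]{fradelizi}. From
\cite{dvz}, where the link with Efroimovich's inequality is already pointed out,
we keep the splitting of the EIG increment into two terms and the linear
regression that handles the covariances.

Section \ref{sec:theory} states the theorem and its consequences. The complete
proof follows the conclusion: Appendix \ref{sec:entropy} recalls two forms of
Gibbs' inequality, Appendix \ref{sec:single} treats one measurement, and
Appendix \ref{sec:proof} sums over the measurements.

\section{Problem statement and main results}\label{sec:theory}

We write $|\cdot|$ for the determinant and $v^{\otimes2}=vv^\top$. For a
symmetric matrix $\Sigma\succ0$ and a matrix $W$ with independent columns, we set
$$
 \Sigma[W]=\Sigma-\Sigma W(W^\top\Sigma W)^{-1}W^\top\Sigma .
$$
The empty design is allowed: $\EIG(\emptyset)=0$, $\Sigma[\emptyset]=\Sigma$, and
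an empty determinant equals $1$. If $[W,W']$ has independent columns, the block
determinant formula reads
\begin{equation}\label{eq:schur}
 |W'^\top\Sigma[W]W'|=\frac{|[W,W']^\top\Sigma\,[W,W']|}{|W^\top\Sigma W|}>0 ,
\end{equation}
where $[W,W']$ is the matrix $W$ with the columns of $W'$ appended. The following
statement is \cite[Theorem 2.1]{dvz}. The density is assumed there to be smooth;
we use only one derivative, and we allow the density to vanish.

\begin{theorem}[Main result]\label{th:main}
Assume that $(\theta,Y)$ has a $C^1$ density $\pi_{\theta,Y}$ on
$\R^d\times\R^p$ and that $\E[\|Y\|^2]<\infty$. Put $\Sigma_Y=\Cov(Y)$ and
$\Sigma_{Y|\theta}=\E[\Cov(Y|\theta)]$, and suppose that the symmetric matrices
$\Snoi\succ0$ and $\Ssig\succ0$ satisfy
\begin{equation}\label{eq:fisher}
 \E\big[(\nabla_Y\ln\pi_{Y|\theta}(Y|\theta))^{\otimes2}\big]\preceq\Snoi^{-1},
 \qquad
 \E\big[(\nabla_Y\ln\pi_{Y}(Y))^{\otimes2}\big]\preceq\Ssig^{-1}.
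\end{equation}
If $W_m\in\R^{p\times m}$ and $W_\mathrm{new}\in\R^{p\times m'}$ together have
$m+m'$ independent columns, then
\begin{align}
 \EIG([W_m,W_\mathrm{new}])&\geq\EIG(W_m)+\frac12\ln
 \frac{|W_\mathrm{new}^\top\Ssig[W_m]W_\mathrm{new}|}
      {|W_\mathrm{new}^\top\Sigma_{Y|\theta}[W_m]W_\mathrm{new}|},
 \label{eq:lower}\\
 \EIG([W_m,W_\mathrm{new}])&\leq\EIG(W_m)+\frac12\ln
 \frac{|W_\mathrm{new}^\top\Sigma_Y[W_m]W_\mathrm{new}|}
      {|W_\mathrm{new}^\top\Snoi[W_m]W_\mathrm{new}|}.
 \label{eq:upper}
\end{align}
\end{theorem}

\begin{proof}
See Appendix \ref{sec:proof}.
\end{proof}

Both covariance matrices are positive definite: since $(\theta,Y)$ has a density,
no $b^\top Y$ with $b\neq0$ is a function of $\theta$. The ratios above are thus
well defined. The next remark is needed only because we have not assumed that the
marginal $\pi_Y$ is itself $C^1$.

\begin{remark}[Regularity of $\pi_Y$]\label{rmk:regularity}
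The gradient $\nabla_Y\pi_{\theta,Y}$ vanishes wherever $\pi_{\theta,Y}$ does, so
it is integrable by the first bound in \eqref{eq:fisher} and Cauchy--Schwarz. Fix
$a\neq0$, write the fundamental theorem of calculus for
$\pi_{\theta,Y}(\theta,\cdot)$ in the direction $a$, and integrate over $\theta$.
By Fubini's theorem, $\pi_Y$ is absolutely continuous on almost every line
parallel to $a$, with derivative $a^\top\nabla_Y\pi_Y$, where
$\nabla_Y\pi_Y:=\int\nabla_Y\pi_{\theta,Y}\,\d\theta$. This agrees almost
everywhere with the usual gradient when the latter exists.
\end{remark}

The two families of design bounds of \cite{dvz} follow directly. Define
$$
 \SNR_-(W)=\frac12\ln\frac{|W^\top\Ssig W|}{|W^\top\Sigma_{Y|\theta}W|},
 \qquad
 \SNR_+(W)=\frac12\ln\frac{|W^\top\Sigma_Y W|}{|W^\top\Snoi W|}.
$$

\begin{corollary}[{Incremental and conservative bounds, \cite[Corollaries 1 and 2]{dvz}}]
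In the setting of Theorem \ref{th:main}, every $W_m$ of rank $m$ satisfies
\begin{align*}
 0&\leq\EIG(W_m)-\SNR_-(W_m)\leq\EIG(I_p)-\SNR_-(I_p),\\
 0&\leq\SNR_+(W_m)-\EIG(W_m)\leq\SNR_+(I_p)-\EIG(I_p).
\end{align*}
\end{corollary}

\begin{proof}
By \eqref{eq:schur}, the theorem says that the gaps $\EIG-\SNR_-$ and
$\SNR_+-\EIG$ do not decrease when columns are appended. Each gap is zero for the
empty design and takes the same value at all invertible matrices.
\end{proof}

\begin{remark}[The theorem contains Stam's inequality]\label{rmk:stam}
Let $h$ denote the entropy and $h_0$ that of $\mathcal{N}(0,1)$. Take $d=p=1$ and
$Y=\theta+\varepsilon$, where $\theta\sim\mathcal{N}(0,t)$ is independent of
$\varepsilon$, and $\varepsilon$ has a smooth density with finite variance
$\sigma^2$ and finite Fisher information $J$. The score of $Y$ is
$-\E[\theta|Y]/t$, so \eqref{eq:fisher} holds with $\Ssig=t$ and $\Snoi=1/J$.
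Since $h(Y)\geq h(Y|\varepsilon)=h_0+\frac12\ln t$, the bound \eqref{eq:upper}
gives
$$
 h_0+\tfrac12\ln t-h(\varepsilon)\leq h(Y)-h(\varepsilon)=\EIG(I_1)
 \leq\tfrac12\ln\big((t+\sigma^2)J\big).
$$
As $t\to\infty$ we obtain Stam's inequality $h(\varepsilon)\geq h_0-\frac12\ln J$.
Any proof of Theorem \ref{th:main} therefore establishes this sharp scalar
inequality, which is why we prove it rather than quote it.
\end{remark}

\section{Conclusion}

The SNR bounds of \cite{dvz} are sums of scalar bounds, one for each measurement.
The Schur complements of the covariances come from the best linear prediction of
the new measurement. Those of $\Ssig$ and $\Snoi$ come from the best direction in
which the data can move while the earlier measurements stay fixed. Along that
direction one needs only Stam's inequality on $\R$, which Remark \ref{rmk:stam}
shows to be a limiting case of the theorem itself.

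\appendix

\section{Basic properties of conditional entropy}\label{sec:entropy}

Let $V$ be a square integrable real random variable with a conditional density
$f(v|x)$ given a random vector $X$, possibly constant. Its conditional entropy is
$h(V|X)=-\E[\ln f(V|X)]$. We denote by $\varphi$, $\Phi$ and
$h_0=-\int\varphi\ln\varphi$ the density, distribution function and entropy of
$\mathcal{N}(0,1)$.

Let $q(v|x)$ be another conditional density, with $q(V|X)>0$ almost surely.
Evaluating at $(V|X)$, we have $-\ln f\leq-\ln q+q/f-1$ and $\E[q/f]\leq1$. This
gives Gibbs' inequality $h(V|X)\leq-\E[\ln q]$, whenever the right-hand side
exists in $[-\infty,\infty)$. We use it twice. For any square integrable $\mu(X)$,
taking $q$ Gaussian with mean $\mu(x)$ and variance $\E[(V-\mu(X))^2]$ yields
\begin{equation}\label{eq:maxent}
 h(V|X)\leq h_0+\tfrac12\ln\E[(V-\mu(X))^2].
\end{equation}
In particular, $h(V|X)$ always exists in $[-\infty,\infty)$. For any measurable
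map $\psi$, taking for $q$ the conditional density of $V$ given $\psi(X)$ yields
\begin{equation}\label{eq:conditioning}
 h(V|X)\leq h(V|\psi(X)).
\end{equation}

\section{Entropy of a single measurement}\label{sec:single}

We treat the signal and the noise together by letting
$$
 (Z,S,C)=(\emptyset,\Ssig,\Sigma_Y)
 \qquad\text{or}\qquad
 (Z,S,C)=(\theta,\Snoi,\Sigma_{Y|\theta}),
$$
where $Z=\emptyset$ means no conditioning. In both cases $C=\E[\Cov(Y|Z)]$, and
\eqref{eq:fisher} reads
$\E[(\nabla_Y\ln\pi_{Y|Z}(Y|Z))^{\otimes2}]\preceq S^{-1}$.

\begin{proposition}\label{prop:single}
In the setting of Theorem \ref{th:main}, let $w\in\R^p$ and let $[W,w]$ have
independent columns. Then $U=W^\top Y$ and $V=w^\top Y$ satisfy
\begin{equation}\label{eq:single}
 \tfrac12\ln\big(w^\top S[W]w\big)\;\leq\; h(V|U,Z)-h_0\;\leq\;
 \tfrac12\ln\big(w^\top C[W]w\big).
\end{equation}
\end{proposition}

The left inequality rests on the conditional form of Stam's inequality
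\cite{stam,efroimovich}, which we prove first, by transport \cite{cordero}.

\begin{lemma}\label{lem:stam}
Let $V$, $X$ and $f$ be as in Appendix \ref{sec:entropy}. Assume that
$f(\cdot|X)$ is almost surely locally absolutely continuous, and that the score
$\rho=\partial_v\ln f(V|X)$ is square integrable. Then
$$
 h(V|X)\geq h_0-\tfrac12\ln\E[\rho^2].
$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:stam}]
For almost every value $x$ of $X$, the density $f=f(\cdot|x)$ is locally
absolutely continuous and $j=\int_{f>0}f'^2/f$ is finite. Fix such an $x$, let
$F$ be the distribution function of $f$, and set $T=\Phi^{-1}\circ F$ on the
interval $D=\{0<F<1\}$. Then $T$ is $C^1$ and nondecreasing, $T(V)$ is standard
normal given $X=x$, and
\begin{equation}\label{eq:transport}
 f=\varphi(T)\,T' \quad\text{on } D.
\end{equation}
An integration by parts gives
\begin{equation}\label{eq:ibp}
 \int_D T'f=-\int_D Tf' .
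\end{equation}
To justify it, note that $f'=0$ almost everywhere on $\{f=0\}$, so $Tf'$ is
integrable by Cauchy--Schwarz. Since $\liminf_{v\to\pm\infty}f(v)=0$, the same
inequality gives $f(v)\leq\int_v^\infty|f'|\leq\sqrt{j(1-F(v))}$, and likewise
$f(v)\leq\sqrt{jF(v)}$. The boundary term thus satisfies
$|Tf|\leq|T|\sqrt{j\,\Phi(-|T|)}$, which tends to $0$ at both ends of $D$, where
$|T|\to\infty$.

Now let $x$ vary, and evaluate $T$ and $T'$ at $(v,x)=(V,X)$. By
\eqref{eq:transport}, Jensen's inequality, \eqref{eq:ibp}, and Cauchy--Schwarz
with $\E[T^2]=1$, in this order,
\[
 h_0-h(V|X)=\E[\ln T']\leq\ln\E[T']=\ln\E[-T\rho]\leq\tfrac12\ln\E[\rho^2].
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:single}]
For the left inequality, let $s=w^\top S[W]w>0$ and $a=S[W]w/s$. The definition
of $S[W]$ gives $W^\top S[W]=0$ and $S[W]\,S^{-1}S[W]=S[W]$, so that
$$
 W^\top a=0,\qquad w^\top a=1,\qquad a^\top S^{-1}a=1/s .
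$$
Write $Y=R+Va$. Then $R$ lies in the hyperplane $w^\perp$, and $U=W^\top R$ is a
function of $R$. The map $(r,v)\mapsto r+va$ is a linear bijection from
$w^\perp\times\R$ onto $\R^p$. Hence the density of $V$ given $(R,Z)=(r,z)$ is
proportional to
$$
 v\mapsto\pi_{Y|Z}(r+va\,|\,z).
$$
It is almost surely locally absolutely continuous (by Remark
\ref{rmk:regularity} if $Z=\emptyset$), and its score is
$\rho=a^\top\nabla_Y\ln\pi_{Y|Z}(Y|Z)$. Therefore
$\E[\rho^2]\leq a^\top S^{-1}a=1/s$, and \eqref{eq:conditioning} and Lemma
\ref{lem:stam} give
$$
 h(V|U,Z)\geq h(V|R,Z)\geq h_0+\tfrac12\ln s .
$$

For the right inequality, let $k=(W^\top CW)^{-1}W^\top Cw$ and $b=w-Wk$, and
predict $V$ by $\mu(U,Z)=k^\top U+b^\top\E[Y|Z]$. The error
$V-\mu(U,Z)=b^\top(Y-\E[Y|Z])$ has mean square $b^\top Cb=w^\top C[W]w$, and
\eqref{eq:maxent} applies.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

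Let $W,w,U,V$ be as in Proposition \ref{prop:single}. By Bayes' formula, almost
surely,
$$
 \frac{\pi_{\theta|U,V}}{\pi_\theta}
 =\frac{\pi_{\theta|U}}{\pi_\theta}\cdot\frac{\pi_{V|U,\theta}}{\pi_{V|U}} .
$$
Taking logarithms and expectations, we find
$$
 \EIG([W,w])=\EIG(W)+h(V|U)-h(V|U,\theta).
$$
Both entropies are finite by \eqref{eq:single}, and so is each EIG, by induction
from $\EIG(\emptyset)=0$. We now use \eqref{eq:single} with $Z=\emptyset$ and
with $Z=\theta$. The constant $h_0$ cancels, leaving
\begin{equation}\label{eq:onecolumn}
 \frac12\ln\frac{w^\top\Ssig[W]w}{w^\top\Sigma_{Y|\theta}[W]w}
 \leq\EIG([W,w])-\EIG(W)\leq
 \frac12\ln\frac{w^\top\Sigma_Y[W]w}{w^\top\Snoi[W]w}.
\end{equation}

Finally, let $w_1,\dots,w_{m'}$ be the columns of $W_\mathrm{new}$ and let
$W^{(i)}=[W_m,w_1,\dots,w_i]$, with $W^{(0)}=W_m$. Sum \eqref{eq:onecolumn} over
the pairs $(W,w)=(W^{(i-1)},w_i)$. The middle terms add up to
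$\EIG([W_m,W_\mathrm{new}])-\EIG(W_m)$. For each of the four matrices $\Sigma$,
formula \eqref{eq:schur} gives
$$
 \prod_{i=1}^{m'}w_i^\top\Sigma[W^{(i-1)}]w_i
 =\prod_{i=1}^{m'}\frac{|W^{(i)\top}\Sigma W^{(i)}|}{|W^{(i-1)\top}\Sigma W^{(i-1)}|}
 =|W_\mathrm{new}^\top\Sigma[W_m]W_\mathrm{new}| .
$$
This proves \eqref{eq:lower} and \eqref{eq:upper}. \qed

\end{document}
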